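# Future-Independent Tests on Arbitrary Classes of Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert claims to know which process in a given class generates a binary sequence. He may announce any theory. It then faces a test that rejects in finite time and uses no prediction about periods still to come. For the class of all processes, Olszewski and Sandroni showed that an uninformed expert can pass with almost the probability promised to an informed one.

We solve the problem for every class, for possibly randomized tests that also accept experts who are almost sure of the process. This tolerance is automatic for convex classes and cannot be dropped in general. We find the exact passing probability to which an uninformed expert can be held. It depends only on the closure of the class. The impossibility result survives if and only if that closure is convex, as it is for stationary, ergodic and exchangeable processes and for stationary Markov chains of unknown order. Both errors can be made arbitrarily small if and only if there are mixtures of members of the class that are arbitrarily close to being singular to every member of the closure. Forecasts for histories that did not occur change neither criterion. They can reduce the least total error to its square, and they can do no better when the resulting error is at most 1/4.

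## 1. Introduction

A tester, Alice, wants to know whether an expert, Bob, knows the process that generates her data. Olszewski and Sandroni (2008), henceforth OS, show that she cannot find out with a future-independent test, that is, a test whose verdict at each date ignores Bob's predictions about later dates. If the test rarely rejects a true theory, then Bob can draw a theory at random and rarely be rejected, whatever the data.

In that result Alice must accept every conceivable process. In applications she maintains a hypothesis. The data may be stationary, or follow a Markov chain, or satisfy some moment conditions. She then needs to protect fewer theories, and she can reject a theory as soon as its forecasts contradict her hypothesis.

OS (Section 5.4) ask how structure of this kind helps, and they give two examples. Their result survives if each forecast must lie in a given interval. It fails if each forecast must avoid an interval. Both restrictions apply to one forecast at a time, whereas most maintained hypotheses tie forecasts at different histories together.

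This paper treats an arbitrary class $\mathcal C$ of processes. We require a test to accept an expert who knows the process, and also one who correctly assigns it a probability sufficiently close to one. We call this *tolerance*. There are three conclusions.

First, the best future-independent test holds an uninformed expert to the value of a Neyman–Pearson problem (Proposition 1). Alice picks a mixture of processes in $\mathcal C$, and Bob answers with the process in the *closure* of $\mathcal C$ that is hardest to tell from it. A test with a fixed sample size comes arbitrarily close to this value.

Second, the theorem of OS extends to $\mathcal C$ exactly when the closure of $\mathcal C$ is convex (Proposition 2). We also characterize the opposite case, in which both errors can be made arbitrarily small (Proposition 3). A bound on the order of a Markov chain makes the expert fully testable. The hypothesis that the data follow a stationary chain of *some* finite order leaves every test manipulable.

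Third, we measure the value of counterfactual forecasts, which future-independent tests may use. The two characterizations are the same with and without them. If the least sum of the two errors is $e\le 1/4$ with counterfactual forecasts, then it is at most $\sqrt e$ without them, and this bound is attained (Proposition 4).

The main difficulty is to construct Bob's strategy. OS round each forecast to a finite grid, but rounding can take a theory out of the class, and Alice can see this. We round by mixing in other members of the class, one period at a time, without disturbing earlier forecasts.

Section 2 reviews the literature. Sections 3 and 4 give the model, Section 5 the results, and Section 6 the applications. Section 7 concludes, and Section 8 contains the proofs.

## 2. Related literature

### 2.1. Unrestricted theories

Foster and Vohra (1998) showed that calibration can be achieved without knowledge of the process. Sandroni (2003) used a minimax theorem to treat all tests with a fixed sample. Vovk and Shafer (2005), OS, and Shmaya (2008) obtained results for unbounded samples. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) constructed nonmanipulable tests that use the entire theory.

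We take from OS the plan of confining Bob to a compact set of theories and then applying Fan's theorem. The construction of that set is new.

### 2.2. Restricted theories

Olszewski and Sandroni (2009b) show that a restriction on theories can defeat manipulation. Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010) give a nonmanipulable test for a class that includes the stationary processes. It uses a date by which the expert will have learned the parameters. Sandroni and Shmaya (2014) give a nonmanipulable test for exchangeable theories, whose verdict uses the whole infinite record.

The closest work is Pomatto (2021). His tests decide by a deadline, which may depend on the entire announced theory. He shows that a class is testable in this sense when the prediction of a Bayesian outsider can be made far, in total variation, from every member of the class. He also shows that likelihood-ratio tests against such an outsider are optimal.

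The outsider and the link to the Neyman–Pearson problem are his ideas, and Alice's half of our Proposition 1 adapts them. Our contribution is Bob's half, for tests with no deadline, together with the comparison in Proposition 4. The passage from the class to its closure changes the answer. For example, the ergodic processes are testable in Pomatto's sense and are not testable here.

### 2.3. Classical testing

In classical statistics, whether one hypothesis can be tested against another depends on the distance between their convex hulls. See Kraft (1955), and Larsson, Ruf and Ramdas (2026) for a general statement. Here the relevant distance is between a closed class and its own convex hull. Our tolerance condition is a weak version of robustness to contamination (Huber (1965)).

## 3. Basic Set-Up

An outcome, 0 or 1, is observed in each period $0,1,\dots$. Let $H_t=\{0,1\}^t$ be the set of histories of length $t$, and let $\Omega=\{0,1\}^\infty$. A *process* is a probability measure on $\Omega$, and $\Delta$ is the set of processes.

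We write $P(h)$ for the probability that the data begin with $h$, $P_t$ for the marginal of $P$ on $H_t$, and $P[\varphi]$ for $\int\varphi\,dP$. We give $\Delta$ the weak* topology, in which $P^k\to P$ means that $P^k(h)\to P(h)$ for every $h$. This topology is compact and metrizable.

A *theory* $f$ assigns to each finite history $h$ a forecast $f(h)\in[0,1]$, the probability that the next outcome is 1. Theories carry the topology of pointwise convergence. A theory $f$ determines a process $P^f$. An honest expert who believes $P$ announces the theory $f_P$ given by $f_P(h)=P(h1)/P(h)$, with $f_P(h)=1/2$ if $P(h)=0$.

A *class* is any nonempty set $\mathcal C\subseteq\Delta$. Its closure is $\overline{\mathcal C}$. The set of finite mixtures of its members is $\mathrm{co}\,\mathcal C$, and the closure of that set is $\overline{\mathrm{co}}\,\mathcal C$.

A *test* $T$ specifies the probability $T(f,h)\in[0,1]$ that Alice has rejected $f$ by the time she has seen $h$. It is Borel in $f$ and does not decrease as $h$ is extended. Let $T_\infty(f,s)$ be its limit along the path $s$. If $Q$ generates the data, then $f$ is rejected with probability
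$$r(f,Q)=Q[T_\infty(f,\cdot)]=\sup_t\sum_{h\in H_t}Q(h)T(f,h).$$

Both parties know that the process belongs to $\mathcal C$. Alice announces her test, Bob announces a theory, and then the data arrive. Bob may announce any theory. If Alice wants to exclude theories outside $\mathcal C$, she must do so through her test.

### 3.1. Example

Let $\mathcal C$ be the class of stationary processes. Stationarity imposes equations on a theory. The first one is
$$f(\emptyset)=f(\emptyset)f(1)+(1-f(\emptyset))f(0).$$
Alice can reject a theory as soon as one of these equations fails. She then runs any further test that is safe for stationary theories.

The theorem of OS does not apply to this test, because it rejects many true theories outside the class. Their proof does not apply either, because rounded forecasts generally violate the equations. We will see that Bob can nevertheless pass, with a randomly drawn stationary theory.

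## 4. Properties of Empirical Tests

**Definition 1.** A test is *future-independent* if, for $h\in H_t$, the number $T(f,h)$ depends on $f$ only through its forecasts at histories of length less than $t$. It is *prequential* if $T(f,h)$ depends on $f$ only through its forecasts at proper initial segments of $h$. It has a *fixed sample* if there is a date after which no new rejection occurs.

The first notion is that of OS, and the second follows Dawid (1984). Every prequential test is future-independent. A future-independent test may also use *counterfactual* forecasts, those that Bob would have made had the past been different.

For $\eta\in(0,1)$ let
$$\mathcal C^\eta=\{(1-\eta)P+\eta R:\ P\in\mathcal C,\ R\in\mathrm{co}\,\mathcal C\}.$$
These are the beliefs of experts who put probability at least $1-\eta$ on one member of the class and the rest on finitely many others. The set $\mathcal C^\eta$ contains $\mathcal C$ and increases with $\eta$.

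**Definition 2.** Let $\varepsilon\in(0,1)$. A test *accepts $\mathcal C$ at level $\varepsilon$* if $r(f_P,P)\le\varepsilon$ for all $P\in\mathcal C$. It is a *tolerant $\varepsilon$-test for $\mathcal C$* if it accepts $\mathcal C^\eta$ at level $\varepsilon$ for some $\eta>0$.

Alice may choose $\eta$ as small as she likes. If $\mathcal C$ is convex, then $\mathcal C^\eta=\mathcal C$, and tolerance adds no requirement.

An uninformed Bob uses a *random generator of theories*, a Borel probability measure $\zeta$ on theories. Write $r(\zeta,Q)=\int r(f,Q)\,\zeta(df)$.

**Definition 3.** The uninformed expert's *guarantee* against $T$ is
$$G(T)=\sup_\zeta\ \inf_{Q\in\mathcal C}\ \big(1-r(\zeta,Q)\big).$$

In these terms, OS prove that when $\mathcal C=\Delta$, every future-independent test that accepts $\mathcal C$ at level $\varepsilon$ has $G(T)\ge1-\varepsilon$.

## 5. Main Results

For two processes $P$ and $Q$, let
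$$\beta_\varepsilon(P,Q)=\inf\{Q[1-\varphi]:\ \varphi:\Omega\to[0,1]\text{ Borel},\ P[\varphi]\le\varepsilon\}.$$
This is the least type II error of a classical test of $P$ against $Q$ at level $\varepsilon$. Define
$$v_\varepsilon(\mathcal C)=\inf_{Q\in\overline{\mathrm{co}}\,\mathcal C}\ \sup_{P\in\overline{\mathcal C}}\ \beta_\varepsilon(P,Q).$$

**Proposition 1.** *Fix any class $\mathcal C$, any $\varepsilon\in(0,1)$ and any $\delta>0$.*

*(a) For every future-independent tolerant $\varepsilon$-test for $\mathcal C$ there is a random generator $\zeta$ such that*
$$1-r(\zeta,Q)\ge v_\varepsilon(\mathcal C)-\delta\qquad\text{for all }Q\in\overline{\mathrm{co}}\,\mathcal C.$$
*It uses only theories $f_M$ with $M\in\overline{\mathrm{co}}\,\mathcal C$.*

*(b) There is a future-independent tolerant $\varepsilon$-test $T$ for $\mathcal C$, with a fixed sample, such that $G(T)\le v_\varepsilon(\mathcal C)+\delta$.*

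Thus $v_\varepsilon(\mathcal C)$ is the infimum of $G(T)$ over all future-independent tolerant $\varepsilon$-tests. No assumption is made on the class. Two classes with the same closure have the same value, so a restriction helps only through its implications for finite samples.

### 5.1. The two extreme cases

**Proposition 2.** *Fix a class $\mathcal C$ and $\varepsilon\in(0,1)$. The following are equivalent.*

1. *The closure of $\mathcal C$ is convex.*
2. *Every future-independent tolerant $\varepsilon$-test for $\mathcal C$ has $G(T)\ge1-\varepsilon$.*
3. *Every prequential tolerant $\varepsilon$-test for $\mathcal C$ with a fixed sample has $G(T)\ge1-\varepsilon$.*

In particular, the theorem of OS holds for every convex class, with no further condition on the test. No maintained hypothesis helps Alice if she must accept every honest Bayesian whose prior is concentrated on that hypothesis.

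Proposition 2 also has a contractual reading, as in Section 5.1 of OS. Suppose that Bob is paid $u$ for a theory and loses $D>u$ if it is rejected. Informed and almost informed experts agree to a tolerant test of level $u/D$. The maxmin payoff of an uninformed expert is $u-D(1-G(T))$. A future-independent test of this kind can make that payoff negative if and only if the closure of the class is not convex.

For the opposite extreme, define the *overlap* of two processes by
$$o(P,Q)=\inf_{A\text{ Borel}}\big(P(A)+Q(\Omega\setminus A)\big).$$
It equals one minus their total variation distance. Let
$$\theta(\mathcal C)=\inf_{Q\in\overline{\mathrm{co}}\,\mathcal C}\ \sup_{P\in\overline{\mathcal C}}\ o(P,Q).$$
Call $\mathcal C$ *testable* if for every $\varepsilon\in(0,1)$ some future-independent tolerant $\varepsilon$-test for $\mathcal C$ has $G(T)\le\varepsilon$.

**Proposition 3.** *A class $\mathcal C$ is testable if and only if $\theta(\mathcal C)=0$. In that case the tests can be taken to be prequential with a fixed sample. Every testable class is nowhere dense in $\Delta$.*

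### 5.2. The value of counterfactual forecasts

Counterfactual forecasts are irrelevant at both extremes. Between the extremes they matter. Let $e(\mathcal C)$ be the infimum of the total error $\varepsilon+G(T)$ over all $\varepsilon\in(0,1)$ and all future-independent tolerant $\varepsilon$-tests for $\mathcal C$. Let $e^*(\mathcal C)$ be the same infimum restricted to prequential tests.

**Proposition 4.** *If $e(\mathcal C)\le1/4$, then*
$$e(\mathcal C)\le e^*(\mathcal C)\le\sqrt{e(\mathcal C)}.$$
*For every $c\in\{2,4,8,\dots\}$ there is a closed class with $e(\mathcal C)=1/c^2$ and $e^*(\mathcal C)=1/c$.*

In the extremal class there are $c$ equally likely contingencies, and a theory may admit uncertainty in only one of them. If Alice sees counterfactual forecasts, Bob must name that contingency in advance. If she does not, he can claim that it is whichever one occurred.

### 5.3. Remarks on the assumptions

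#### 5.3.1. The test is tolerant

Tolerance can be replaced by finite precision. Call a test *coarse* if for each history $h$ there is a finite partition of $[0,1]$ such that the test uses $f(h)$ only through its cell. Section 8.2 shows that every coarse future-independent test that accepts $\mathcal C$ at level $\varepsilon$ has $G(T)\ge v_\varepsilon(\mathcal C)$.

Some such condition is needed, even for closed classes.

**Proposition 5.** *For all $\varepsilon,\gamma\in(0,1)$ there is a closed class $\mathcal C$ with $v_\varepsilon(\mathcal C)\ge1-\varepsilon-\gamma$, and a prequential test $T$ that accepts $\mathcal C$ at level $\varepsilon$, such that $G(T)=0$.*

In this class the digits of the first forecast encode a prediction about the distant future, and the test reads them.

The example also bears on a remark in Section 5.2.1 of the April 2008 version of OS. The remark says that their theorem needs only that, for each process, *some* report passes with probability at least $1-\varepsilon$. The test constructed in Section 8.5 has this property, yet every random generator is rejected with probability close to one on some history. The remark therefore needs a further hypothesis. Their main theorem is unaffected.

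#### 5.3.2. Membership in the class is checked by the test

In footnote 14 of OS, Bob is obliged to announce a member of the class. If the class is closed, a process outside it is exposed by one of its finite marginals, so Alice can enforce this obligation in finite time.

For closed classes, convexity is also the dividing line in that formulation. If $\mathcal C$ is closed and convex, the proof of Proposition 1(a) evaluates the test only on members of $\mathcal C$, and Bob announces only such members. If $\mathcal C$ is closed and not convex, the test that violates statement 3 of Proposition 2 still works when Bob's choices are restricted.

If the class is not closed, checking membership can require the entire theory. The obligation may then be a future-dependent test in its own right, and we do not impose it.

#### 5.3.3. Rejection occurs in finite time

For unrestricted theories, Borel prequential tests with a verdict at infinity are manipulable too (Shmaya (2008); see also Vovk (2009)). This does not extend to all convex classes, as the test of Sandroni and Shmaya (2014) shows. Proposition 1 implies that no future-independent test that rejects in finite time can reproduce their result.

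### 5.4. Intuition of Proposition 1

A future-independent test can be very discontinuous in the forecasts. Bob therefore cannot simply take a limit of strategies that work for longer and longer samples. He needs a set of theories on which each forecast takes only finitely many values.

Suppose that he has already rounded the distribution of the first $t$ outcomes. Among mixtures of members of the class, the distributions of $t+1$ outcomes that extend it form a bounded convex set of finite dimension. Any point of such a set can be moved onto a fixed finite grid by mixing in a little of another point of the set. The mixture stays in $\mathrm{co}\,\mathcal C$ and leaves the first $t$ periods unchanged.

Bob repeats this with summable weights. At every stage his theory is one that an almost informed expert might honestly announce. The limits of these theories form a compact set, which approximates every member of $\overline{\mathcal C}$ in total variation. On this set the minimax theorem applies, so Bob may act as if he knew the mixture chosen by Nature.

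### 5.5. Future Research

We do not determine the best guarantee on a nonconvex class when the test is neither tolerant nor coarse. Proposition 5 shows that it cannot be read from $v_\varepsilon$. For prequential tests we have sharp general bounds, but no formula for each class.

## 6. Classes of theories

Any family of restrictions of the form $P[g]\ge0$, where each $g$ depends on finitely many outcomes, defines a closed convex class. Examples are stationarity, exchangeability, and conditional moment restrictions with known coefficients, such as the martingale property of a given price process. On each such class, every future-independent test that accepts the class can be ignorantly passed with theories from the class.

The next result covers several nonconvex classes, and it does not assume tolerance.

**Proposition 6.** *Suppose that a future-independent test accepts, at level $\varepsilon$, the stationary Markov chains of all finite orders with positive transition probabilities. Then for every $\delta>0$ there is a random generator of stationary theories that passes with probability at least $1-\varepsilon-\delta$ under every stationary process.*

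These chains are ergodic and mixing, and they are hidden Markov processes. So Alice gains nothing by assuming that a stationary process is ergodic, or mixing, or Markov of unknown order, or hidden Markov with an unknown number of states.

The following restrictions do help.

**Proposition 7.**

*(a) Let $A\subseteq[0,1]$ be closed and nonempty, and let $\mathcal C$ consist of the processes $P^f$ with $f(h)\in A$ for all $h$. If $A$ is an interval, then $\mathcal C$ is closed and convex. Otherwise $\mathcal C$ is testable.*

*(b) Each of the following classes is testable: the i.i.d. processes, the processes with independent outcomes, the Markov chains of order at most $k$, and the hidden Markov processes with at most $k$ states, for any fixed $k\ge1$.*

Part (a) contains both examples of OS.

## 7. Conclusion

For tolerant future-independent tests, the value of a maintained hypothesis is determined by how far its closure is from being convex. If the closure is convex, an uninformed expert can secure almost the passing probability promised to an informed one. If there are mixtures whose overlap with every member of the closure is arbitrarily small, he can be screened out with a fixed sample and next-period forecasts alone. Proposition 1 gives the value in every intermediate case.

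## 8. Proofs

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F:X\times Y\to\mathbb R$ is affine in each variable and lower semicontinuous in the first, then
$$\min_X\sup_YF=\sup_Y\min_XF.$$

### 8.1. Rounding within a class

**Lemma 1.** *Let $E\subseteq\mathbb R^d$ be nonempty, bounded and convex, and let $\gamma\in(0,1)$. There is a finite set $N\subseteq E$ such that for every $y\in E$ there is $y'\in E$ with $(1-\gamma)y+\gamma y'\in N$.*

*Proof.* Take $y_0$ in the relative interior of $E$. Choose $\rho>0$ so that $E$ contains every point of its affine hull within distance $\rho$ of $y_0$. Since $E$ is bounded, it has a finite subset $N$ that comes within $\gamma\rho$ of each of its points.

Given $y\in E$, choose $z\in N$ within $\gamma\rho$ of $(1-\gamma)y+\gamma y_0$, and put $y'=(z-(1-\gamma)y)/\gamma$. Then $y'$ lies in the affine hull of $E$ and $\|y'-y_0\|\le\rho$. Hence $y'\in E$. ∎

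**Lemma 2.** *For every class $\mathcal C$ and every $\eta\in(0,1)$ there is a compact set $L\subseteq\Delta$ with these properties.*

*(i) For each $t$, the set $\{M_t:M\in L\}$ is finite, and each of its elements is the marginal of some member of $\mathcal C^\eta$.*

*(ii) For each $P\in\overline{\mathcal C}$ there is $M\in L$ with $M\ge(1-\eta)P$.*

*Proof.* Choose $\gamma_t\in(0,1)$ with $\prod_t(1-\gamma_t)\ge1-\eta$. We define finite sets $N_t\subseteq\{R_t:R\in\mathrm{co}\,\mathcal C\}$ by induction. Let $N_0$ consist of the only distribution on $H_0$. For $\mu\in N_t$, the set
$$E_\mu=\{R_{t+1}:\ R\in\mathrm{co}\,\mathcal C,\ R_t=\mu\}$$
is nonempty, bounded and convex. Apply Lemma 1 to it with $\gamma_t$. Let $N_{t+1}$ be the union of the resulting finite sets over $\mu\in N_t$.

Let $N'_t$ consist of the elements of $N_t$ that are marginals of members of $\mathcal C^\eta$, and put
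$$L=\{M\in\Delta:\ M_t\in N'_t\text{ for all }t\}.$$
This set is closed, hence compact, and it satisfies (i).

To prove (ii), first take $P\in\mathcal C$ and put $M^0=P$. Suppose that $M^k\in\mathrm{co}\,\mathcal C$ satisfies $M^k_t\in N_t$ for all $t\le k$. By the choice of $N_{k+1}$, there is $R\in\mathrm{co}\,\mathcal C$ with $R_k=M^k_k$ such that
$$M^{k+1}=(1-\gamma_k)M^k+\gamma_kR$$
has its marginal on $H_{k+1}$ in $N_{k+1}$. Because $R_k=M^k_k$, the earlier marginals are unchanged.

Each $M^k$ is a finite mixture of members of $\mathcal C$ that gives $P$ weight at least $1-\eta$. So for every $P\in\mathcal C$ and every $k$ we have a process $M^k\in\mathcal C^\eta$ with
$$M^k\ge(1-\eta)P,\qquad M^k_t\in N'_t\ \text{ for all }t\le k.\tag{8.1}$$

Now take $P\in\overline{\mathcal C}$, and choose $P^k\in\mathcal C$ converging to $P$. Let $M^k$ satisfy (8.1) for $P^k$, and let $M$ be the limit of a subsequence of $(M^k)$. Each $N'_t$ is finite, so $M\in L$. Also $M(h)\ge(1-\eta)P(h)$ for every history $h$. By the monotone class theorem, this inequality extends to all Borel sets. ∎

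### 8.2. Proof of Proposition 1

Write $v=v_\varepsilon(\mathcal C)$.

**Lemma 3.** *Let $T$ be future-independent and let $\eta\in[0,1)$. Let $\Lambda$ be a compact set of theories on which each forecast $f(h)$ takes finitely many values. Suppose that for every $P\in\overline{\mathcal C}$ some $f\in\Lambda$ satisfies $(1-\eta)r(f,P)\le\varepsilon$. Then some $\zeta$ supported on $\Lambda$ satisfies*
$$r(\zeta,Q)\le\frac{1-v}{1-\eta}\qquad\text{for all }Q\in\overline{\mathrm{co}}\,\mathcal C.$$

*Proof.* The function $T(\cdot,h)$ depends on finitely many forecasts, each of which takes finitely many values on $\Lambda$. It is therefore continuous on $\Lambda$. Hence $r(\zeta,Q)$ is a supremum of continuous functions of $\zeta$, on the weak* compact set of probability measures on $\Lambda$. It is thus lower semicontinuous in $\zeta$. It is also affine in $\zeta$ and in $Q$.

Fix $Q\in\overline{\mathrm{co}}\,\mathcal C$. Given $P\in\overline{\mathcal C}$, take $f$ as in the hypothesis. The function $\varphi=(1-\eta)T_\infty(f,\cdot)$ satisfies $P[\varphi]\le\varepsilon$, so
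$$(1-\eta)r(f,Q)=Q[\varphi]\le1-\beta_\varepsilon(P,Q).$$
Optimizing over $P$ gives $\min_\zeta r(\zeta,Q)\le(1-v)/(1-\eta)$. Fan's theorem completes the proof. ∎

*Proof of (a).* The test accepts $\mathcal C^\eta$ at level $\varepsilon$ for all small $\eta$. Fix such an $\eta$ with $\eta/(1-\eta)\le\delta$. Take $L$ from Lemma 2, and put $\Lambda=\{f_M:M\in L\}$.

For $h\in H_t$, the forecast $f_M(h)$ is a function of $M_{t+1}$. By property (i), it is continuous on $L$ and takes finitely many values there. So $\Lambda$ is compact. Property (i) also gives $L\subseteq\overline{\mathrm{co}}\,\mathcal C$.

Fix $M\in L$ and a date $t$. Choose $R\in\mathcal C^\eta$ with $R_t=M_t$. The theories $f_M$ and $f_R$ agree at all histories of length less than $t$. By future-independence,
$$\sum_{h\in H_t}M(h)T(f_M,h)=\sum_{h\in H_t}R(h)T(f_R,h)\le\varepsilon.$$
Hence $r(f_M,M)\le\varepsilon$.

For $P\in\overline{\mathcal C}$, property (ii) now gives $M\in L$ with $(1-\eta)r(f_M,P)\le r(f_M,M)\le\varepsilon$. So Lemma 3 applies. Finally, $(1-v)/(1-\eta)\le1-v+\delta$. ∎

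*Proof of (b).* Choose $Q\in\overline{\mathrm{co}}\,\mathcal C$ such that $\beta_\varepsilon(P,Q)<v+\delta$ for all $P\in\overline{\mathcal C}$. For each such $P$ there is a function $\varphi_P:\Omega\to[0,1]$, depending on finitely many outcomes, with
$$P[\varphi_P]<\varepsilon,\qquad Q[1-\varphi_P]<v+\delta.$$
To obtain it, take a nearly optimal function in the definition of $\beta_\varepsilon$, multiply it by a constant slightly below one, and approximate the product in $L^1(P+Q)$.

The open sets $\{M:M[\varphi_P]<\varepsilon\}$ cover the compact set $\overline{\mathcal C}$. Let $\varphi_1,\dots,\varphi_k$ give a finite subcover, and let $n$ be such that they all depend only on the first $n$ outcomes. By compactness,
$$\eta:=\varepsilon-\max_{P\in\overline{\mathcal C}}\min_jP[\varphi_j]>0.$$
We may replace $Q$ by a nearby member of $\mathrm{co}\,\mathcal C$ and keep the $k$ inequalities $Q[1-\varphi_j]<v+\delta$.

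After $n$ outcomes, Alice finds the first $j$ with $P^f[\varphi_j]\le\varepsilon$ and rejects with probability $\varphi_j$. If there is no such $j$, she rejects for sure. This test is future-independent and has a fixed sample.

For $M\in\mathcal C^\eta$ we have $\min_jM[\varphi_j]\le(\varepsilon-\eta)+\eta=\varepsilon$. So the test accepts $\mathcal C^\eta$ at level $\varepsilon$.

Under $Q$, every theory passes with probability less than $v+\delta$. Since $Q$ is a finite mixture of members of $\mathcal C$, every $\zeta$ passes with probability at most $v+\delta$ under one of them. ∎

*Coarse tests.* Let $T$ be a coarse future-independent test that accepts $\mathcal C$ at level $\varepsilon$. Choose one point in each cell of each partition, and let $\Lambda$ be the compact set of theories that use only these points.

Given $P\in\overline{\mathcal C}$, take $P^k\in\mathcal C$ converging to $P$. Let $g^k\in\Lambda$ have its forecasts in the same cells as $f_{P^k}$. Passing to a subsequence, assume that $g^k\to g$. For each $t$ and all large $k$, the functions $T(g,\cdot)$ and $T(f_{P^k},\cdot)$ agree on $H_t$, so
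$$\sum_{h\in H_t}P^k(h)T(g,h)\le\varepsilon.$$
Letting $k$ and then $t$ tend to infinity gives $r(g,P)\le\varepsilon$. Lemma 3 with $\eta=0$ gives $G(T)\ge v$. ∎

### 8.3. Proofs of Propositions 2 and 3

Fix $Q\in\mathrm{co}\,\mathcal C$, a sample size $n$ and a number $a>0$. Let $T_{Q,n,a}$ be the test that decides at $h\in H_n$ and passes $f$ with probability
$$\min\{1,\ aP^f(h)/Q(h)\}.$$
If $Q(h)=0$, it passes $f$. This test is prequential. Under $Q$ every theory passes with probability at most $a$, so
$$G(T_{Q,n,a})\le a.\tag{8.2}$$
An honest expert who correctly believes $M$ is rejected with probability
$$r(f_M,M)=\sum_{h\in H_n:\,Q(h)>0}M(h)\Big(1-a\frac{M(h)}{Q(h)}\Big)^+.\tag{8.3}$$
Each term is at most $M(h)$. It is also at most $Q(h)/(4a)$, with equality only if $M(h)=Q(h)/(2a)$.

We use one further observation. Suppose that a continuous function of $M_n$ is less than some constant throughout $\overline{\mathcal C}$. By compactness and uniform continuity, it is then less than that constant throughout $\mathcal C^\eta$ for all small $\eta$.

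*Proof of Proposition 2.* If $\overline{\mathcal C}$ is convex, it equals $\overline{\mathrm{co}}\,\mathcal C$. Since $\beta_\varepsilon(Q,Q)=1-\varepsilon$, we get $v_\varepsilon(\mathcal C)\ge1-\varepsilon$. So statement 1 implies statement 2, by Proposition 1(a). Statement 2 clearly implies statement 3.

Suppose that $\overline{\mathcal C}$ is not convex. Then some $Q\in\mathrm{co}\,\mathcal C$ lies outside $\overline{\mathcal C}$. The compact sets $\{P\in\overline{\mathcal C}:P_n=Q_n\}$ decrease to the empty set, so one of them is empty. Fix that $n$, and take $a=1/2$.

Expression (8.3) is at most $1/2$, with equality only if $M_n=Q_n$. It is therefore less than some $\varepsilon_0\in(0,1/2)$ throughout $\overline{\mathcal C}$. So $T_{Q,n,1/2}$ is a tolerant $\varepsilon_0$-test, and its guarantee is at most $1/2$.

If $\varepsilon\le\varepsilon_0$, run this test with probability $\varepsilon/\varepsilon_0$ and pass Bob otherwise. The guarantee is then at most $1-\varepsilon/(2\varepsilon_0)$.

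If $\varepsilon>\varepsilon_0$, run it with probability $(1-\varepsilon)/(1-\varepsilon_0)$ and reject Bob otherwise. The guarantee is then at most $(1-\varepsilon)/(2(1-\varepsilon_0))$.

In both cases we obtain a prequential tolerant $\varepsilon$-test, with a fixed sample, whose guarantee is less than $1-\varepsilon$. So statement 3 fails. ∎

**Lemma 4.** *Let $\theta'>\theta(\mathcal C)$ and $a\in(0,1/4]$, with $\theta'<4a$. There is a prequential tolerant $\theta'/(4a)$-test for $\mathcal C$, with a fixed sample, such that $G(T)\le a$.*

*Proof.* Let $o_n(P,Q)=\sum_{h\in H_n}\min\{P(h),Q(h)\}$. This is the minimum of $P(A)+Q(\Omega\setminus A)$ over events $A$ determined by the first $n$ outcomes. It is continuous in $(P,Q)$, and it decreases to $o(P,Q)$ as $n$ grows.

Choose $Q\in\overline{\mathrm{co}}\,\mathcal C$ with $o(P,Q)<\theta'$ for all $P\in\overline{\mathcal C}$. The compact sets $\{P\in\overline{\mathcal C}:o_n(P,Q)\ge\theta'\}$ decrease to the empty set, so one of them is empty. Fix that $n$. By uniform continuity, we may replace $Q$ by a member of $\mathrm{co}\,\mathcal C$ and choose $\eta>0$ so that $o_n(M,Q)<\theta'$ for all $M\in\mathcal C^\eta$.

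Since $4a\le1$, each term of (8.3) is at most $\min\{M(h),Q(h)\}/(4a)$. So $T_{Q,n,a}$ accepts $\mathcal C^\eta$ at level $\theta'/(4a)$. The bound on the guarantee is (8.2). ∎

*Proof of Proposition 3.* Every Borel $\varphi:\Omega\to[0,1]$ is an average of indicator functions, so $P[\varphi]+Q[1-\varphi]\ge o(P,Q)$. Hence
$$\theta(\mathcal C)\le\varepsilon+v_\varepsilon(\mathcal C).\tag{8.4}$$

If $\mathcal C$ is testable, Proposition 1(a) gives $v_\varepsilon(\mathcal C)\le\varepsilon$ for all $\varepsilon$. Then (8.4) gives $\theta(\mathcal C)=0$. Conversely, if $\theta(\mathcal C)=0$, apply Lemma 4 with $a=\min\{\varepsilon,1/4\}$ and $\theta'=4a\varepsilon$.

Finally, suppose that $\overline{\mathcal C}$ has nonempty interior. Then for some $n$ and some strictly positive distribution $\mu$ on $H_n$, it contains every process with marginal $\mu$. Let $m=\min_h\mu(h)$. For any $Q$ we have $\mu\ge mQ_n$, so there is a process $P$ with $P_n=\mu$ and $P\ge mQ$. Then $o(P,Q)\ge m$. Hence $\theta(\mathcal C)\ge m>0$, and $\mathcal C$ is not testable. ∎

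### 8.4. Proof of Proposition 4

Prequential tests are future-independent, so $e\le e^*$. Proposition 1(a) and (8.4) give $\theta\le e\le1/4$. Apply Lemma 4 with $a=\min\{\sqrt{\theta'}/2,\,1/4\}$, and let $\theta'$ decrease to $\theta$. The total error $a+\theta'/(4a)$ tends to $\sqrt\theta$. Hence $e^*\le\sqrt\theta\le\sqrt e$.

Now let $c=2^k$. Call the first $k$ outcomes the *case* and the next $k$ outcomes the *word*. Let $\mathcal C$ consist of the processes with three properties:

- the case is uniformly distributed;
- given the case, the word is deterministic;
- in all cases except at most one, all later outcomes are deterministic too.

In the exceptional case, the process after the word is arbitrary. The class is a finite union of closed sets, so it is closed.

The fair-coin process $U$ belongs to $\overline{\mathrm{co}}\,\mathcal C$, since it is obtained by choosing a deterministic continuation of the case uniformly at random. Each $P\in\mathcal C$ is carried by one cylinder of length $2k$ together with finitely many paths. That set has $U$-probability $1/c^2$. So $v_\varepsilon(\mathcal C)\le1/c^2$ for all $\varepsilon$, and Proposition 1(b) gives $e\le1/c^2$.

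Next let $T$ be a prequential test that accepts $\mathcal C$ at level $\varepsilon<1/c$. For a case $i$ and a word $y$, define a test $T^{i,y}$ by
$$T^{i,y}(g,h)=T(f,iyh).$$
Here $f$ forecasts $1/2$ in the first $k$ periods, predicts $y$ with certainty after $i$, and continues with the theory $g$ after $iy$. The other forecasts of $f$ do not matter, because $T$ is prequential.

For any process $R$, the class contains a process under which $iy$ has probability $1/c$ and is followed by $R$. Therefore $T^{i,y}$ accepts $\Delta$ at level $c\varepsilon$. Fix $\delta>0$. By Proposition 1(a) for the convex class $\Delta$, some $\zeta^{i,y}$ passes $T^{i,y}$ with probability at least $1-c\varepsilon-\delta$ under every process.

Bob draws $y$ uniformly, and then draws a theory $g_i$ from $\zeta^{i,y}$ for each case $i$. His theory forecasts $1/2$ in the first $k$ periods, predicts $y$ after every case, and continues with $g_i$ after $iy$. Whatever the process, his word is correct with probability $1/c$. Given this, he passes with probability at least $1-c\varepsilon-\delta$.

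Thus $\varepsilon+G(T)\ge1/c$. This inequality is trivial when $\varepsilon\ge1/c$. So $e^*\ge1/c$, and the chain $1/c\le e^*\le\sqrt e\le1/c$ consists of equalities. ∎

### 8.5. Proof of Proposition 5

Choose an integer $m\ge1/\varepsilon$. Let $\tau$ be the first period $t\ge1$ with outcome 1, or $\infty$ if there is none. It is a continuous map from $\Omega$ to the compact space $J=\{1,2,\dots,\infty\}$.

Let $R$ be a law for the outcomes after period 0. Say that $q\in J^{m-1}$ *fits* $R$ if
$$R(\tau\le q_j)\ge j/m\quad\text{and}\quad R(\tau\ge q_j)\ge1-j/m\qquad(j=1,\dots,m-1).$$
Every $R$ is fitted by a vector of quantiles of $\tau$. The sets $\{(q,s):\tau(s)\le q_j\}$ and $\{(q,s):\tau(s)\ge q_j\}$ are closed. By the portmanteau theorem, the fitting pairs $(q,R)$ therefore form a compact set.

The space $J^{m-1}$ embeds in the Cantor set, so there is a continuous injection $\kappa:J^{m-1}\to[0,\gamma]$. For each fitting pair, consider the process whose first outcome is 1 with probability $\kappa(q)$ and whose later outcomes independently follow $R$. Let $\mathcal C$ be the class of these processes. It is a continuous image of a compact set, so it is closed.

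Let $Q\in\overline{\mathrm{co}}\,\mathcal C$, and let $R$ be its law after period 0. Write $\delta_0\otimes R$ for the process that starts with 0 and then follows $R$. We have $Q\ge(1-\gamma)(\delta_0\otimes R)$, because this inequality holds on $\mathcal C$ and is preserved by mixtures and limits. Some $P\in\mathcal C$ has the same law $R$ after period 0, and it satisfies the same inequality. So $o(P,Q)\ge1-\gamma$. By (8.4), $v_\varepsilon(\mathcal C)\ge1-\gamma-\varepsilon$.

The test is as follows. If the first forecast is not in the range of $\kappa$, reject. Otherwise decode $q$, and let $N$ be its largest finite coordinate, or 0 if there is none. Reject when it is observed that $N<\tau<\infty$. This test is prequential.

Suppose that $q$ fits $R$. Let $j$ be the largest index with $q_j$ finite, or 0 if there is none. Then $R(\tau\le N)\ge j/m$ and $R(\tau=\infty)\ge1-(j+1)/m$. The probability of rejection is thus at most $1/m\le\varepsilon$.

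For each $n$, the class contains a process under which $\tau=n$ surely. Every theory is rejected under that process once $n$ is large. By dominated convergence, the passing probability of any $\zeta$ tends to zero as $n$ grows. Hence $G(T)=0$. ∎

For the remark in Section 5.3.1, note that $P(N<\tau<\infty)\to0$ as $N\to\infty$, for every $P\in\Delta$. So an expert who knows $P$ passes with probability at least $1-\varepsilon$ by encoding a large enough $N$.

### 8.6. Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Let $\mathcal S$ be the class of stationary processes that give every history positive probability. It is convex. Its closure is the class of all stationary processes, as one sees by mixing with the fair coin.

Take $P\in\mathcal S$ and $t\ge2$. Consider the Markov chain of order $t-1$ with initial distribution $P_{t-1}$ and transition probabilities $P(wa)/P(w)$, for $w\in H_{t-1}$ and $a\in\{0,1\}$. These probabilities are positive, and the chain's marginal on $H_t$ is $P_t$. The chain is stationary, because the first and the last $t-1$ coordinates have the same law under $P_t$.

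The test accepts this chain at level $\varepsilon$. By future-independence,
$$\sum_{h\in H_t}P(h)T(f_P,h)\le\varepsilon.$$
This holds for all $t$, so the test accepts $\mathcal S$ at level $\varepsilon$. Since $\mathcal S$ is convex, the test is tolerant and $v_\varepsilon(\mathcal S)\ge1-\varepsilon$. Proposition 1(a) gives the result. ∎

*Proof of Proposition 7.* (a) The class is a continuous image of a compact set of theories, so it is closed. If $A=[a,b]$, it is defined by the linear inequalities $aP(h)\le P(h1)\le bP(h)$, so it is convex.

Otherwise take $q\notin A$ lying between two points of $A$, and let $Q$ be i.i.d. with parameter $q$. Drawing each period's forecast independently from those two points, with mean $q$, shows that $Q\in\overline{\mathrm{co}}\,\mathcal C$. Put
$$\rho=\max_{p\in A}\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)<1.$$
For $P\in\mathcal C$, induction on $n$ gives
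$$o(P,Q)\le\sum_{h\in H_n}\sqrt{P(h)Q(h)}\le\rho^n.$$
So $\theta(\mathcal C)=0$, and Proposition 3 applies.

(b) Each of these classes is a continuous image of a compact parameter set, so it is closed. Each contains all i.i.d. processes.

Let $F$ be the upper limit of the empirical frequency of 1. For each class there is an integer $K$ such that, under each member, $F$ almost surely lies in some set of at most $K$ numbers. For independent outcomes $K=1$, by Kolmogorov's zero–one law. For a Markov or hidden Markov process, $F$ is almost surely determined by the recurrent class that the chain enters, so $K$ can be the number of states.

Let $Q$ be the uniform mixture of $n$ distinct i.i.d. processes. For each $P$ in the class, the event that $F$ lies in the set associated with $P$ has $P$-probability one and $Q$-probability at most $K/n$. Hence $\theta(\mathcal C)\le K/n$ for every $n$, and Proposition 3 applies. ∎
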